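\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\LP}{LP}

\title{Socially Fair Clustering: Factor 3 in Single-Exponential Time\\ and a Tight Time--Approximation Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $\ell_p$-Socially Fair Clustering, one chooses $k$ centers to minimize the largest cost paid by any of $\ell$ groups. Anand, Makarychev, and Shan recently gave a $(17+6\sqrt6+\eps)$-approximation that runs in time $2^{O(\ell^2\log\ell)}n^{O(1)}$ for fixed $p$ and $\eps$. We improve both the factor and the running time, and we determine how the attainable factor depends on the time available.
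\begin{enumerate}
\item For all fixed $p\ge1$ and $\eps>0$, we give a randomized $(3+\eps)$-approximation in time $2^{O(\ell)}n^{O(1)}$. No constant below $3$ works for all $p$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\item For every $r\ge16$, we give a randomized $O((\log r/\log\log r)^{1/p})$-approximation in time $2^{\ell/r}(n\ell)^{O(1)}$.
\item Under the randomized Exponential Time Hypothesis, no constant factor is attainable in time $2^{o(\ell)}n^{O(1)}$, and the factor in item 2 is optimal up to a constant.
\end{enumerate}
\end{abstract}

\section{Introduction}
\subsection{Overview}
A clustering with small total cost can still serve one part of a population badly. Socially Fair Clustering guards against this by judging a solution by its worst-served group. It was proposed as a fairness objective in~\cite{ABV,GSaV} and appeared earlier as robust $k$-median in~\cite{AGGN}.

The input consists of a metric space $(X,d)$ on $n$ points, candidate centers $F\subseteq X$, an integer $k$, and weight functions $w_1,\dots,w_\ell:X\to\mathbb R_{\ge0}$, one per group. Groups may overlap. The $\ell_p$-Socially Fair Clustering problem, or \emph{$\ell_p$-Clustering}, is to find $C\subseteq F$ of size $k$ minimizing
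\[
\val(C)=\max_{i\in[\ell]}\Big(\sum_{u\in X}w_i(u)\,d(u,C)^p\Big)^{1/p}.
\]
Replacing the maximum over groups by an $\ell_q$-norm gives \emph{$(p,q)$-Clustering}~\cite{CMV}. The number of groups is usually far smaller than $k$, which makes $\ell$ a natural parameter.

\subsection{Known results}
In polynomial time, Makarychev and Vakilian~\cite{MV} achieve the factor $O((\log\ell/\log\log\ell)^{1/p})$, matching the hardness result of Bhattacharya et al.~\cite{BCMN}. Goyal and Jaiswal~\cite{GJ} gave a tight $(3+\eps)$-approximation that is fixed-parameter tractable (FPT) in $k$. Ghadiri, Singh, and Vempala~\cite{GSiV} obtained the factor $5+2\sqrt6+\eps$ in time $n^{O(\ell^2)}$ for fixed $p$ and $\eps$. They asked whether a constant factor is possible in FPT time with parameter $\ell$ alone.

Anand, Makarychev, and Shan~\cite{AMS} answered this question, and their paper is our starting point. They convert an $\alpha$-approximate solution with $k+t$ centers into a $(3\alpha+2+\eps)$-approximate solution with $k$ centers, in time $(t((3\alpha+2)/\eps)^p)^{\ell t}n^{O(1)}$. This yields the factor $17+6\sqrt6+\eps\approx31.7$ in time $2^{O(\ell^2\log\ell)}n^{O(1)}$. For $p=1$, a slower variant gives $11+\eps$.

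\subsection{Other related work}
With a single group, $k$-median has a $(2+\eps)$-approximation~\cite{CGLSS}, and a recent preprint gives $1+2/e+\eps$~\cite{OAI}. For general $p$, Byrka et al.~\cite{BGHLWW} approximate the $p$-th power of the objective within $(3^p+1)/2+\eps$, while any factor below $1+(3^p-1)/e$ is NP-hard~\cite{JMS} (see~\cite[Section 1.1]{BGHLWW}). These algorithms control one cost function, whereas we must control $\ell$ of them at once. Trade-offs between exponential time and approximation have been studied for other problems, such as Set Cover~\cite{CKW}.

\subsection{Our results}
The notation $O^*(\cdot)$ hides a polynomial in the input size whose degree is an absolute constant. Our clustering algorithms are randomized. They never open more than $k$ centers, and they meet their guarantees with high probability.

\subsubsection{Factor 3 in single-exponential time}
\begin{theorem}\label{thm:main}
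For every $p\ge1$ and $\eps\in(0,1/10]$, $\ell_p$-Clustering has a $(3+\eps)$-approximation algorithm with running time $O^*\big(2^{\ell\cdot(1/\eps)^{O(p)}}\big)$.
\end{theorem}

For fixed $p$ and $\eps$, this lowers the factor of~\cite{AMS} from about $31.7$ to $3+\eps$, and the exponent from $O(\ell^2\log\ell)$ to $O(\ell)$. The single-group hardness factor $(1+(3^p-1)/e)^{1/p}$ tends to $3$ as $p$ grows. Hence $3$ is the smallest constant for which such a theorem can hold for all $p$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We do not claim that $3$ is optimal for a particular value of $p$.

\begin{corollary}\label{cor:pq}
The same factor and running time are attainable for $(p,q)$-Clustering, for every $q\ge1$.
\end{corollary}

\subsubsection{A time--approximation trade-off}
A larger constant factor lets us bring the base of the exponential arbitrarily close to $1$.

\begin{theorem}\label{thm:tradeoff}
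For every $p\ge1$ and $r\ge16$, $\ell_p$-Clustering has an $O((\log r/\log\log r)^{1/p})$-approximation algorithm with running time $O^*(2^{\ell/r})$. The hidden constants depend on neither $p$ nor $r$.
\end{theorem}

Constant $r$ gives a constant-factor FPT algorithm, and $r=\Theta(\ell)$ recovers the polynomial-time guarantee of~\cite{MV}.

\subsubsection{Matching lower bounds}
\begin{theorem}\label{thm:lower}
Assume the randomized Exponential Time Hypothesis (ETH), and fix $p,D\ge1$. For every integer $\alpha\ge2$ there is an $r$ such that no algorithm with running time $O(2^{\ell/r}(n\ell)^D)$ approximates $\ell_p$-Clustering within a factor smaller than $\alpha^{1/p}$. If $\alpha$ is large enough in terms of $D$, one can take $r=\alpha^{c\alpha}$, where $c$ is an absolute constant.
\end{theorem}

Thus the exponent in Theorem~\ref{thm:main} cannot be made $o(\ell)$, whatever constant factor we allow. Moreover, the factor in Theorem~\ref{thm:tradeoff} is optimal up to an absolute constant.

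\section*{Organization}
Sections~\ref{sec:prelim} and~\ref{sec:overview} contain basic tools and an outline of the proofs. Section~\ref{sec:closing} shows how to close extra centers. Sections~\ref{sec:tradeoff}, \ref{sec:three}, and~\ref{sec:lower} prove Theorems~\ref{thm:tradeoff}, \ref{thm:main}, and~\ref{thm:lower}, respectively.

\section{Preliminaries}\label{sec:prelim}
For $h:X\to\mathbb R_{\ge0}$, let $\|h\|_i=(\sum_u w_i(u)h(u)^p)^{1/p}$. This is a seminorm. Write $d_S(u)=d(u,S)$ and $\cost_i(S)=\|d_S\|_i^p$. For a nonnegative vector $y$, write $y(S)=\sum_{f\in S}y_f$, and let $|y|$ be the sum of all its entries. Vector inequalities are coordinatewise, and $s_+=\max(s,0)$. We treat taking $p$-th powers as an elementary operation.

The cases $k=1$ and $\OPT=0$ are easy, so we exclude them. Fix an optimal solution $C^*$ with $|C^*|=k$. The value $\OPT$ is within a factor $n$ of one of the numbers $w_i(u)^{1/p}d(u,f)$, so $O^*(1/\eps)$ guesses determine it within a factor $1+\eps$. After scaling, we assume in all algorithmic sections that
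\[
1/(1+\eps)\le\val(C^*)\le1 .
\]
Our algorithms try all guesses, repeat their random experiments, and return the best feasible solution found. If a random set $S\subseteq F$ has $\E|S|\le m$ for an integer $m$, then $|S|\le m$ with probability at least $1/(n+1)$, by Markov's inequality. It therefore suffices to bound numbers of centers in expectation.

\begin{claim}\label{cl:forest}
Let $V\subseteq X$ with $|V|\ge2$. For $v\in V$, let $\nu(v)$ be the nearest other point of $V$, with ties broken by a fixed order, and let $s_v=d(v,\nu(v))$. The open balls of radius $s_v/2$ around the points $v\in V$ are disjoint. Moreover, $V$ has a $2$-coloring in which $v$ and $\nu(v)$ always receive different colors.
\end{claim}
\begin{proof}
Disjointness follows from $d(v,v')\ge\max(s_v,s_{v'})$. On a cycle of $\nu$ of length at least $3$, all edges would have equal length. The successor of every point would then precede its predecessor in the fixed order, which is impossible. So the edges $\{v,\nu(v)\}$ form a forest.
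\end{proof}

The next lemma says that a random set can be made to satisfy one constraint by a bounded expected number of changes. We use it in place of a union bound over the groups. Deleting the largest items is a familiar alteration for packing programs; see~\cite{CQT}. For integers $\lambda\ge6$, put
\[
\theta(\lambda)=\lambda^2(e/\lambda)^\lambda\le1 .
\]

\begin{lemma}\label{lem:alter}
Let $R$ be a random subset of a finite set $J$, with elements included independently, and let $\eta\in(0,1]$.
\begin{enumerate}
\item[(a)] Let $a\in\mathbb R_{\ge0}^J$ and $\E\, a(R)\le\mu$. Delete elements of $R$, largest first, until $a(R)\le\lambda\mu$. If $\lambda=1+\eta$, the expected number of deletions is at most $6/\eta^2$. If $\lambda\ge6$ is an integer and all $a_j\le\mu$, it is at most $\theta(\lambda)$.
\item[(b)] Let $h:2^J\to[0,H]$ be monotone and submodular, with $\E\, h(R)\ge\mu$. We can efficiently reach $h(R)\ge\mu-\eta H$ by adding at most $3/\eta^2$ elements to $R$ in expectation.
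\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $\mu,H>0$.

(a) Suppose that at least $m\ge1$ deletions are needed, and let $\tau=\lambda\mu/m$. Then $\sum_{j\in R}\min(a_j,\tau)\ge\lambda\mu$. Indeed, either the $m$ largest entries are all at least $\tau$, or truncation at $\tau$ affects only the $m-1$ largest. By the Chernoff bound, this has probability at most $(e^{\lambda-1}/\lambda^\lambda)^{m/\lambda}$. For $\lambda=1+\eta$, the bound is at most $e^{-\eta^2m/6}$, and we sum over $m$. In the second case it is at most $(e/\lambda)^m$. In that case Chernoff also bounds the probability of any deletion by $(e/\lambda)^\lambda$. The sum over $m$ is then at most $(\lambda+1)(e/\lambda)^\lambda$.

(b) Order $J$ greedily for $h$, starting from the empty set, and let $J_m$ consist of the first $m$ elements. Add elements in this order until the target is reached. We use~\cite[Theorem 1.3]{CVZ}: a nonnegative monotone submodular function of independent bits, with marginals at most $1$ and mean $\bar\mu$, is at most $(1-\delta)\bar\mu$ with probability at most $e^{-\delta^2\bar\mu/2}$. For $m\ge1$, the function $h(R\cup J_m)-h(J_m)$ has marginals at most $H/m$ and mean at most $H$. It therefore falls $\eta H$ below its mean with probability at most $e^{-\eta^2m/2}$. This bounds the probability that more than $m$ additions are needed. Summing over $m\ge0$ gives at most $1+2/\eta^2$.
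\end{proof}

\section{Proof Overview}\label{sec:overview}
\subsection{Closing extra centers (Section~\ref{sec:closing})}
As in~\cite{AMS}, color coding reduces the task of closing $t$ centers to that of choosing $t$ cost vectors with a small sum. Rounding all vectors to multiples of $\eps/t$ leaves $(t/\eps)^{\Theta(\ell)}$ partial sums, which is too many for us. Our dynamic program starts every coordinate on a coarse grid and refines it only after noticeable error has built up there. A quadratic potential shows that $O(\ell)$ refinements suffice in total, however large $t$ is.

\subsection{The trade-off (Section~\ref{sec:tradeoff})}
If a load of $O(\lambda)$ is acceptable, a coordinate needs no grid until its load exceeds $\lambda$. When the vectors are processed in random order, only a $\lambda^{-\Omega(\lambda)}$ fraction of the coordinates get that far. Here we borrow from Molinaro~\cite{Mol} the idea of restarting halfway through a random order. To obtain a starting solution with equally few extra centers, we combine the rounding of~\cite{MV} with Lemma~\ref{lem:alter}.

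\subsection{Factor 3 (Section~\ref{sec:three})}
We take a constant-factor solution with at most $k+\ell$ centers and let $M$ be the number of its centers that have no optimal center very close by. From it we compute a near-optimal fractional solution with total fractionality $O(M+\ell)$.

If $M=O(\ell)$, we round this solution almost without loss, using $O(\ell)$ extra centers. Closing these adds $2+\eps$ to the factor. If $M$ is much larger than $\ell$, then $\Omega(M)$ optimal centers can be dropped almost for free. This saving pays for the extra centers of a factor-$3$ rounding.

The split between these two kinds of instances is modeled on~\cite{CGLSS}. The factor-$3$ rounding adapts the process of Byrka et al.~\cite{BGHLWW}. From that work we take the unit-mass neighborhoods, the batched rounds, the splitting of large neighborhoods, and the final $k$-center step. We add a guarantee for all groups at once and a bound on the extra centers in terms of fractionality.

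\subsection{Lower bounds (Section~\ref{sec:lower})}
As in~\cite{BCMN}, we work on a uniform metric and use groups to detect pairwise inconsistent labels. We start from the large-alphabet PCP of~\cite{GLRSW} and compare labels through hashing, in the spirit of~\cite{KLM}. This keeps the number of groups linear in the size of the formula.

\section{Closing extra centers}\label{sec:closing}
\subsection{Choosing one vector from each list}
\begin{lemma}\label{lem:select}
Let $A_1,\dots,A_t$ be finite lists of vectors in $\mathbb R_{\ge0}^\ell$. Suppose that some choice of $o_j\in A_j$ has $\sum_jo_j\le\mathbf 1$. We can choose one vector from each list so that every coordinate of the sum is at most
\begin{enumerate}
\item[(a)] $1+4\eps$, deterministically, in time $O^*((1/\eps)^{O(\ell)})$, for any $\eps\in(0,1/4]$;
\item[(b)] $3\lambda$, with probability at least $1/2$, in time $O^*(2^{O(\theta(\lambda)\ell)})$, for any integer $\lambda\ge6$.
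\end{enumerate}
\end{lemma}
\begin{proof}
For (a), set $b=0$ and $H=3\ell$. For (b), set $\eps=1/4$, $b=\lambda+1$, and $H=4\ell(e/\lambda)^\lambda$. For integers $h\ge1$, define
\[
\eps_h=2^{-h}\eps,\qquad D_h=2(\eps_1+\dots+\eps_{h-1}),\qquad \psi_h(s)=\big((s-D_h)_+/\eps_h\big)^2 .
\]
Then $\psi_h(s)\le1$ exactly when $s\le D_h+\eps_h$, and $D_h+\eps_h\le2\eps$.

\paragraph{The dynamic program.}
A \emph{signature} $\sigma=(h,g)$ gives each coordinate $i$ an integer level $h_i\ge0$ and a number $g_i\in[0,2]$, subject to $\sum_ih_i\le H$. If $h_i=0$, then $g_i=0$. Otherwise $g_i$ is a multiple of $\eps_{h_i}^2$. Level $0$ is allowed only in (b). There are at most $\binom{\ell+\lfloor H\rfloor}{\lfloor H\rfloor}(12/\eps^2)^H$ signatures. This is $(1/\eps)^{O(\ell)}$ in (a), and at most $(384e\ell/H)^H=2^{O(\theta(\lambda)\ell)}$ in (b).

The \emph{penalty} of a vector $x$ in coordinate $i$ is
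\[
\pi_i(x,\sigma)=\begin{cases}\lambda^{x_i-\lambda}&\text{if }h_i=0,\\ \psi_{h_i}(x_i-b-g_i)&\text{if }h_i\ge1.\end{cases}
\]
Call $x$ \emph{admissible} for $\sigma$ if all its penalties are at most $1$. Let $L_0=\{0\}$. To form $L_j$, consider all sums in $L_{j-1}+A_j$. For each signature, keep an admissible sum of least total penalty, if there is one. At the end, return the vector in the last table whose largest coordinate is smallest, together with the choices that produced it. The running time is quadratic in the number of signatures, up to polynomial factors.

\paragraph{One step of the analysis.}
After step $j$, let $P=o_1+\dots+o_j$. We maintain a vector $x\in L_j$ and a signature $\sigma$, and consider
\[
\Gamma=\sum_ih_i+\sum_i\pi_i(x,\sigma)+\sum_{i:\,h_i\ge1}\psi_{h_i}(g_i-P_i).
\]
The invariant is that every term of the last two sums is at most $1$. It implies
\begin{equation}\label{eq:invariant}
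x_i\le\lambda\ \text{ if }h_i=0,\qquad x_i\le b+g_i+2\eps\le b+P_i+4\eps\ \text{ if }h_i\ge1 .
\end{equation}
We pass from step $j-1$ to step $j$ in three stages.

\emph{Advance.} Add $o_j$ to both $x$ and $P$. For each $i$ with $h_i\ge1$, round $o_{j,i}$ randomly to an adjacent multiple of $\eps_{h_i}^2$, preserving its mean, and add the result to $g_i$. The rounding error $\xi$ has mean zero, $|\xi|\le\eps_{h_i}^2$, and $\E\xi^2\le\eps_{h_i}^2o_{j,i}$. For every real $s$ we have $\E(s\pm\xi)_+^2\le\E(s_+\pm\xi)^2=s_+^2+\E\xi^2$. So each of the two $\psi$-terms of coordinate $i$ grows by at most $o_{j,i}$ in expectation. At level $0$, the penalty is multiplied by $\lambda^{o_{j,i}}\le1+\lambda o_{j,i}$. Hence the expected increase of $\Gamma$ is at most
\begin{equation}\label{eq:drift}
\sum_{i:\,h_i\ge1}2o_{j,i}+\sum_{i:\,h_i=0}\lambda\, o_{j,i}\,\pi_i(x,\sigma),
\end{equation}
where the penalties are evaluated before the step.

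\emph{Refine.} In every coordinate where a term now exceeds $1$, increase $h_i$ by one. Both terms of that coordinate become zero. To see this, suppose first that the old level was $h\ge1$. Then both arguments are at most $D_h+\eps_h+\eps_h^2\le D_{h+1}$. If the old level was $0$, then $x_i\le\lambda+1=b$ and $g_i=0$. So refining restores the invariant and does not increase $\Gamma$.

\emph{Replace.} If $\Gamma>H$, the analysis stops and declares failure. Otherwise $(h,g)$ is a signature, because $\sum_ih_i\le H$, the grids are nested, and $0\le g_i\le P_i+2\eps\le2$. Our vector $x$ lies in $L_{j-1}+A_j$ and is admissible. Replace it by the vector that $L_j$ keeps for this signature. The invariant is preserved, and $\Gamma$ does not increase.

\paragraph{Part (a).}
Start with $x=g=0$ and all levels equal to $1$, so that $\Gamma=\ell$. In each step, fix a rounding outcome for which $\Gamma$ grows by at most $2|o_j|$, as~\eqref{eq:drift} permits. Then $\Gamma\le3\ell=H$ throughout, and~\eqref{eq:invariant} gives the result.

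\paragraph{Part (b).}
Make $t$ even by adding the list $\{0\}$ if necessary. Order the lists uniformly at random, run the dynamic program separately on each half, and add the two answers.

Consider the first half. Start with $x=g=0$ and all levels equal to $0$, so that $\Gamma_0=\ell\lambda^{-\lambda}$. The state before step $j\le t/2$ depends only on the first $j-1$ lists and on earlier rounding outcomes. Given these, the next list is uniform among at least $t/2$ remaining ones, so $\E\, o_{j,i}\le2/t$. At most $\sum_ih_i$ coordinates have positive level. Thus~\eqref{eq:drift} gives $\E[\Gamma_j\mid\text{past}]\le(1+2\lambda/t)\Gamma_{j-1}$.

It follows that $(1+2\lambda/t)^{-j}\Gamma_j$, stopped at failure, is a nonnegative supermartingale. Failure within $t/2$ steps therefore has probability at most $e^\lambda\Gamma_0/H=1/4$. By symmetry, the same holds for the second half. If neither half fails, then~\eqref{eq:invariant} bounds every coordinate of the total by $2(\lambda+3)\le3\lambda$.
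\end{proof}

\subsection{From vectors to centers}
The coloring and the bound~\eqref{eq:backup} below come from~\cite{AMS}, which uses the color coding of~\cite{AYZ}. To replace $3\alpha+2$ by $\alpha+2$, we bias the coloring and apply a correlation inequality.

\begin{theorem}\label{thm:closing}
Let $C\subseteq F$ have $k+t$ centers and $\val(C)\le\alpha$, where $\alpha\ge1$. We can find a set of $k$ centers of value at most
\begin{enumerate}
\item[(a)] $\alpha+2+\eps$ in time $O^*\big((\alpha/\eps)^{O(pt)}(1/\eps)^{O(\ell)}\big)$, for any $\eps\in(0,1/2]$;
\item[(b)] $3\alpha+6\lambda^{1/p}$ in time $O^*\big(2^{O(t+\theta(\lambda)\ell)}\big)$, for any integer $\lambda\ge6$.
\end{enumerate}
\end{theorem}
\begin{proof}
For each center of $C^*$, mark a nearest center of $C$. For a point $u$, let $c(u)$ be its nearest center in $C$, and let $m(u)$ be the center marked for its nearest center in $C^*$. The triangle inequality gives
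\begin{equation}\label{eq:marked}
d(u,m(u))\le d_C(u)+2d_{C^*}(u).
\end{equation}
Fix a set $D^*$ of $t$ unmarked centers. Let $D'$ contain a nearest marked center for each member of $D^*$, so that $|D'|\le t$. If $c(u)\in D^*$, then
\begin{equation}\label{eq:backup}
d(u,D')\le d_C(u)+d(c(u),m(u))\le3d_C(u)+2d_{C^*}(u).
\end{equation}

Independently color each center of $C$ red with probability $\delta\le1/2$ and blue otherwise. Also give each center a uniformly random index in $[t]$. Let $\mathcal G$ be the event that $D^*$ is red, $D'$ is blue, and the indices on $D^*$ are distinct. Then $\Pr[\mathcal G]\ge(\delta/2e)^t$.

For a parameter $\tau\in\{1,3\}$ and each red center $c$, define a vector $a_c$ by
\[
a_{c,i}=\sum_{u:\,c(u)=c}w_i(u)\big(d(u,C_{\rm blue})-\tau d_C(u)\big)_+^p .
\]
For every set $D$ of red centers, Minkowski's inequality gives
\begin{equation}\label{eq:close}
\|d_{C\setminus D}\|_i\le\tau\alpha+\Big(\sum_{c\in D}a_{c,i}\Big)^{1/p}.
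\end{equation}
Let $A_j$ list the vectors of the red centers with index $j$. Choosing one vector from each list closes exactly $t$ centers. Under $\mathcal G$, the set $D^*$ is such a choice.

For (b), take $\tau=3$ and $\delta=1/2$. Under $\mathcal G$, inequality~\eqref{eq:backup} gives $\sum_{c\in D^*}a_{c,i}\le2^p$. After scaling, Lemma~\ref{lem:select}(b) finds $D$ with $\sum_{c\in D}a_{c,i}\le3\lambda2^p$ for all $i$. Now apply~\eqref{eq:close}, and repeat the experiment $O^*(2^{O(t)})$ times.

For (a), take $\tau=1$ and $\delta=\frac12(\eps/4\alpha)^p$. Condition on $\mathcal G$. The colors outside $D^*\cup D'$ remain independent, and each marked center is red with probability at most $\delta$. Let $Y(u)=d_C(u)$ if $m(u)$ is red, and $Y(u)=0$ otherwise. By Markov's inequality, each event $\|Y\|_i\le\eps/4$ has probability at least $1/2$. These events are decreasing in the red set. Decreasing events in a product space are positively correlated~\cite{Har}, so all $\ell$ of them hold with probability at least $2^{-\ell}$.

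By~\eqref{eq:marked} and~\eqref{eq:backup}, we have $d(u,C_{\rm blue})-d_C(u)\le2d_{C^*}(u)+2Y(u)$ whenever $c(u)\in D^*$. So when all the events hold, $(\sum_{c\in D^*}a_{c,i})^{1/p}\le2+\eps/2$ for every $i$. Lemma~\ref{lem:select}(a), with parameter $\eps/24$, then finds $D$ for which this quantity is at most $(2+\eps/2)(1+\eps/6)\le2+\eps$. Apply~\eqref{eq:close}, and repeat the experiment $O^*((2e/\delta)^t2^\ell)$ times.
\end{proof}

\section{Time--approximation trade-off}\label{sec:tradeoff}
We first find a solution with few extra centers. The relaxation and rounding follow~\cite{MV}, which builds on~\cite{CGTS}. We add an alteration step.

\begin{lemma}\label{lem:few}
For every integer $\lambda\ge6$, we can find in polynomial time a set $C$ with $|C|\le k+\lceil\theta(\lambda)\ell\rceil$ and $\val(C)\le19\lambda^{1/p}$.
\end{lemma}
\begin{proof}
Find $y\in[0,1]^F$ and $z$ satisfying
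\[
|y|\le k,\qquad\sum_fz_{uf}=1,\qquad0\le z_{uf}\le y_f,\qquad\sum_{u,f}w_i(u)d(u,f)^pz_{uf}\le1\quad(i\in[\ell]).
\]
Require also that $z_{uf}=0$ whenever $\|(d(u,f)-d(u,\cdot))_+\|_i>1$ for some $i$. The solution $C^*$ is feasible, because $d_{C^*}(v)\ge d_{C^*}(u)-d(u,v)$ for all $u,v$. Put $A(u)=\sum_fd(u,f)z_{uf}$. By Jensen's inequality, $\|A\|_i\le1$.

Scan the points by nondecreasing $A(u)$, and put $u$ into a set $V$ unless $V$ already has a point within distance $4A(u)$. Every $u$ then has a representative $v(u)\in V$ with $d(u,v(u))\le4A(u)$ and $A(v(u))\le A(u)$. Distinct $v,v'\in V$ satisfy $d(v,v')>4\max(A(v),A(v'))$. Let $f_v$ be a nearest point of $F$ to $v$. Then $d(v,f_v)\le A(v)$, and so $d(u,f_{v(u)})\le5A(u)$. If $|V|\le k$, we open all the $f_v$ and stop.

Otherwise apply Claim~\ref{cl:forest} to $V$. Let $B_v$ be the set of candidate centers at distance less than $s_v/2$ from $v$, and define
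\[
x_v=(1-y(B_v))_+,\qquad \zeta(u)=\big(s_{v(u)}/2-d(u,v(u))\big)_+,\qquad a_{v,i}=\sum_{u:\,v(u)=v}w_i(u)\zeta(u)^p .
\]
The sets $B_v$ are disjoint, so $\sum_vx_v\ge|V|-k$. Every point sends at least $x_v$ of its assignment outside $B_v$. This has three consequences:
\begin{itemize}
\item $x_v\le2A(v)/s_v\le1/2$.
\item $\sum_vx_va_{v,i}\le1$, since every center outside $B_{v(u)}$ is at distance at least $\zeta(u)$ from $u$.
\item If $x_v>0$, then $a_{v,i}\le1$. Indeed, $z_{vf}>0$ for some $f$ with $d(v,f)\ge s_v/2$, and the additional requirement applies to this pair.
\end{itemize}

Choose a color class that carries at least half of $\sum_vx_v$. Put each of its points $v$ into $R$ independently with probability $2x_v$. For each group, apply Lemma~\ref{lem:alter}(a) to $R$ with $\mu=2$, and let $R'$ be what remains after all the deletions. Then $\sum_{v\in R'}a_{v,i}\le2\lambda$ for every $i$. The set $C=\{f_v:v\in V\setminus R'\}$ has $\E|C|\le k+\theta(\lambda)\ell$.

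If $v=v(u)\in R'$, then $f_{\nu(v)}\in C$. Using $s_v\le2d(u,v)+2\zeta(u)$, we get
\[
d_C(u)\le d(u,v)+\tfrac54s_v\le14A(u)+\tfrac52\zeta(u).
\]
All other points have $d_C(u)\le5A(u)$. Hence $\val(C)\le14+\frac52(2\lambda)^{1/p}\le19\lambda^{1/p}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Apply Lemma~\ref{lem:few} and then, if $|C|>k$, Theorem~\ref{thm:closing}(b). This gives at most $k$ centers of value at most $63\lambda^{1/p}$ in time $O^*(2^{O(\theta(\lambda)\ell)})$. Since $\theta(\lambda)=\lambda^{-(1-o(1))\lambda}$, some $\lambda=O(\log r/\log\log r)$ makes the exponent at most $\ell/r$.
\end{proof}

\section{A $(3+\eps)$-approximation in single-exponential time}\label{sec:three}
\subsection{Rounding for all groups at once}
For $y\in[0,1]^F$, define its \emph{fractionality} as $\Phi(y)=\sum_fy_f(1-y_f)$. Let $\Delta$ be the diameter of $X$. Each pair $(u,\rho)\in X\times[0,\Delta]$ has a ball $B=B(u,\rho)=\{f\in F:d(u,f)\le\rho\}$. Give these pairs the measure $\mu_i$ with density $w_i(u)\,p\rho^{p-1}$. For nonempty $S$,
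\begin{equation}\label{eq:layer}
\cost_i(S)=\mu_i\{d_S(u)>\rho\}=3^p\,\mu_i\{d_S(u)>3\rho\}.
\end{equation}
Define $\LP_i(y)=\int(1-y(B))_+\,d\mu_i$. A fractional assignment $z$ with $z_{uf}\le y_f$ sends at least $(1-y(B))_+$ of $u$ outside $B$. Therefore
\begin{equation}\label{eq:lpassign}
\LP_i(y)\le\sum_{u,f}w_i(u)d(u,f)^pz_{uf}.
\end{equation}
All integrands below are step functions of $\rho$ with polynomially many steps, so the integrals can be computed. We begin with the standard greedy rule for weighted $k$-center~\cite{Ple}.

\begin{claim}\label{cl:finish}
For $\delta\in(0,1)$, we can compute a set $T(y,\delta)\supseteq\{f:y_f\ge1/2\}$ of size at most $|y|+2\Phi(y)/\delta$ such that $d(u,T(y,\delta))\le3\rho$ whenever $y(B(u,\rho))\ge\delta$.
\end{claim}
\begin{proof}
Call $f$ heavy if $y_f\ge1/2$, and open all heavy centers. Scan the balls that have mass at least $\delta$ and no heavy center, by nondecreasing radius. Keep a ball if it is disjoint from those kept so far, and open one center in it. Every scanned ball meets a kept ball of no larger radius, which gives the distance bound. For the size bound, a heavy $f$ satisfies $1\le y_f+2y_f(1-y_f)$. Every other $f$ satisfies $y_f\le2y_f(1-y_f)$, and each kept ball uses at least $\delta$ of this remaining mass.
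\end{proof}

\begin{lemma}\label{lem:round}
Given $y\in[0,1]^F$ and $\eta\in(0,1/2]$, we can sample in time $O^*(\eta^{-O(1)})$ a nonempty set $S\subseteq F$ with either of the following guarantees. The cost bounds hold for every $i$ and every outcome.
\begin{enumerate}
\item[(a)] $\cost_i(S)\le(1+\eta)\LP_i(y)$, and $\E|S|\le|y|+(\Phi(y)+\ell)(3^p/\eta)^{O(1)}$.
\item[(b)] $\cost_i(S)\le(1+\eta)3^p\LP_i(y)$, and $\E|S|\le|y|+\eta\,\Phi(y)+\ell\,\eta^{-O(1)}$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of (a)]
Let $S_0$ be $T(y,1/2)$ together with one arbitrary center. By~\eqref{eq:layer}, $\cost_i(S_0)\le H_i:=2\cdot3^p\LP_i(y)$. Put $\delta=\eta/(4\cdot3^p)$. Include each $f$ with $y_f<1/2$ in $R$ independently with probability $1-\delta^{y_f}$. Then $\E|R|\le2\Phi(y)\ln(1/\delta)$.

A ball that misses $S_0$ also misses $R$ with probability $\delta^{y(B)}\le(1-y(B))_++\delta$. So $\E\cost_i(S_0\cup R)\le\LP_i(y)+\delta H_i$. The function $\cost_i(S_0)-\cost_i(S_0\cup R)$ of $R$ is monotone and submodular, with values in $[0,H_i]$. By Lemma~\ref{lem:alter}(b), adding at most $3/\delta^2$ centers per group in expectation brings each cost down to at most $\LP_i(y)+2\delta H_i=(1+\eta)\LP_i(y)$.
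\end{proof}

\begin{proof}[Proof of (b)]
Let $\delta\le1/2$ be a parameter. We maintain an open set $S$, initially one arbitrary center, and a vector $y$ whose coordinates are gradually set to zero. Let $U=\{(u,\rho):d_S(u)>3\rho\}$. We track
\[
Z_i=\int_U(1-y(B))_+\,d\mu_i,\qquad W=|S|+|y|,\qquad\Phi=\Phi(y).
\]
We construct a random round after which the new values satisfy
\begin{align}
Z_i'&\le(1+3\delta^2)Z_i\quad\text{for all $i$ and all outcomes},\label{eq:Z}\\
\E W'&\le W+4\delta^2\Phi+15\ell/\delta^4,\label{eq:W}\\
\E\Phi'&\le(1-\delta/2)\Phi+12\ell/\delta^3.\label{eq:Phi}
\end{align}
If $|y|<1$, doing nothing satisfies all three. So assume that $|y|\ge1$, and let $f$ and $g$ range over the support of $y$.

\paragraph{Defining the moves.}
For each $f$, collect one unit of $y$-mass in order of distance from $f$. Let $\pi_{fg}\le y_g$ be the amount taken from $g$, so that $\pi_{ff}=y_f$. If $f\in B=B(u,\rho)$, then all of $B$ lies within distance $2\rho$ of $f$. Hence
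\begin{equation}\label{eq:far}
\sum_{g:\,d(f,g)>2\rho}\pi_{fg}\le(1-y(B))_+ .
\end{equation}

Fix $g$. As $s$ ranges over $[0,y_g)$, the set $Q_s=\{f\ne g:\pi_{fg}>s\}$ is constant on each of at most $n$ intervals. For each interval, split $Q_s$ greedily into between $1$ and $1+\delta y(Q_s)$ parts of mass at most $2/\delta$, allowing an empty part. Each part $Q$ gives a \emph{move} $(g,Q)$. Its \emph{head} is $g$, its \emph{tail} is $Q$, and its \emph{rate} is the length of the interval.

For $f\ne g$, the moves with head $g$ and with $f$ in the tail have total rate $\pi_{fg}$. So all moves with $f$ in the tail have total rate $1-y_f$. The total rate $\kappa_g$ of the moves with head $g$ lies between $y_g$ and $y_g+\delta\sum_{f\ne g}y_f\pi_{fg}$. Consequently,
\begin{equation}\label{eq:rates}
\sum_g(1-y_g)\kappa_g\le(1+\delta)\Phi .
\end{equation}

\paragraph{One round.}
Include each move in $R$ independently with probability $1-e^{-\delta\cdot\text{rate}}$. For each group, define a gain function on sets of moves and a loss for each move:
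\begin{align*}
h_i(R)&=\int_U(1-y(B))_+\,\mathbf 1[B\text{ contains a head of }R]\,d\mu_i,\\
a_i(g,Q)&=\int_U y\big(\{f\in Q\cap B:d(f,g)>2\rho\}\big)\,d\mu_i .
\end{align*}
The function $h_i$ is monotone and submodular, with values in $[0,Z_i]$. Let $G_i=\int_Uy(B)(1-y(B))_+\,d\mu_i\le Z_i$. A ball of mass at most $1$ contains a head of $R$ with probability at least $1-e^{-\delta y(B)}\ge(1-\delta)\delta y(B)$. Thus $\E h_i(R)\ge(1-\delta)\delta G_i$. By~\eqref{eq:far}, the total loss satisfies $\E a_i(R)\le\delta G_i$.

For each group, apply Lemma~\ref{lem:alter} to $R$, with accuracy $\delta$ for $a_i$ and accuracy $\delta^2$ for $h_i$. Let $R^-$ result from making all the deletions, and let $R^+$ result from making all the additions. Then $R^-\subseteq R\subseteq R^+$, and for every $i$,
\[
a_i(R^-)\le(1+\delta)\delta G_i,\qquad h_i(R^+)\ge(1-\delta)\delta G_i-\delta^2Z_i .
\]
Also $\E|R\setminus R^-|\le6\ell/\delta^2$ and $\E|R^+\setminus R|\le3\ell/\delta^4$. To complete the round, add the heads of $R^+$ to $S$. Then set $y$ to zero on these heads and on the tails of $R^-$.

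\paragraph{Bounding the cost.}
A pair whose ball contains a head of $R^+$ leaves $U$. Now consider a pair $(u,\rho)$ that stays in $U$, and suppose that $f\in B$ is set to zero. Then $f$ lies in the tail of some $(g,Q)\in R^-$. The head $g$ is now open, so $d(u,g)>3\rho$, and hence $d(f,g)>2\rho$. All the mass that $B$ loses is therefore counted in $a_i(R^-)$. This proves~\eqref{eq:Z}:
\[
Z_i'\le Z_i-h_i(R^+)+a_i(R^-)\le Z_i+2\delta^2G_i+\delta^2Z_i .
\]

\paragraph{Bounding the number of centers.}
First suppose that $R^-=R^+=R$. Let $P_f\le\delta\kappa_f$ be the probability that $f$ is a head of $R$. Let $P_f'=1-e^{-\delta(1-y_f)}$ be the probability that $f$ lies in a tail of $R$. These two events involve disjoint sets of moves, so they are independent. We have $(1-\delta)\delta(1-y_f)\le P_f'\le\delta(1-y_f)$. By~\eqref{eq:rates}, the expected change of $W$ is at most
\[
\sum_f\big((1-y_f)P_f-y_fP_f'+y_fP_fP_f'\big)\le\delta(1+\delta)\Phi-\delta(1-\delta)\Phi+\delta^2(1+\delta)\Phi\le4\delta^2\Phi .
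\]
Each $f$ is involved in moves of total rate at least $1$, so it is set to zero with probability at least $1-e^{-\delta}\ge\delta/2$.

Now account for the alterations. An added move raises $W'$ by at most $1$ and does not raise $\Phi'$. A deleted move raises each of $W'$ and $\Phi'$ by at most the mass of its tail, which is at most $2/\delta$. This proves~\eqref{eq:W} and~\eqref{eq:Phi}.

\paragraph{Finishing.}
Run $N=\lceil(4/\delta)\ln(1/\delta)\rceil$ rounds, and output $S\cup T(y,\delta)$ for the final $S$ and $y$. Write $y_0$ and $\Phi_0$ for the initial values. A pair $(u,\rho)$ with no output center within distance $3\rho$ lies in the final set $U$ and has $y(B)<\delta$. By~\eqref{eq:layer} and~\eqref{eq:Z}, the cost for group $i$ is at most
\[
3^p\,\frac{(1+3\delta^2)^N}{1-\delta}\,\LP_i(y_0)=3^p\big(1+O(\delta\log(1/\delta))\big)\LP_i(y_0).
\]
By~\eqref{eq:Phi}, after $j$ rounds we have $\E\Phi_j\le(1-\delta/2)^j\Phi_0+24\ell/\delta^4$. In particular, $\E\Phi_N\le\delta^2\Phi_0+24\ell/\delta^4$. Summing~\eqref{eq:W} over the rounds and using Claim~\ref{cl:finish}, the expected size of the output is at most
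\[
\E[W_N+2\Phi_N/\delta]\le|y_0|+10\delta\Phi_0+\ell\,\delta^{-O(1)}.
\]
Take $\delta$ to be a sufficiently small constant multiple of $\eta^2$.
\end{proof}

\subsection{A nearly integral fractional solution}
Fix $\eps\le1/10$. Apply Lemma~\ref{lem:few} with $\lambda=6$, and add arbitrary centers if necessary. This gives a set $C$ with $k\le|C|\le k+\ell$ and $\val(C)\le114$. Define $\nu(c)$ and $s_c$ by applying Claim~\ref{cl:forest} to $C$. The \emph{core} and the \emph{inner points} of $c\in C$ are
\[
K_c=\{f\in F:d(f,c)\le\eps^2s_c\},\qquad I_c=\{u\in X:d(u,c)\le\eps s_c\}.
\]
The cores are pairwise disjoint. A solution \emph{misses} a core if it has no center there.

\begin{lemma}\label{lem:integral}
Suppose that some $S\subseteq F$ has $|S|=k'\le k$, misses at most $m$ cores, and has $\cost_i(S)\le1+\eps$ for all $i$. Given $k'$ and $m$, we can compute in polynomial time a vector $y\in[0,1]^F$ with
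\[
|y|\le k',\qquad\Phi(y)\le4m+\ell,\qquad\LP_i(y)\le(1+4\eps)^p\quad\text{for all }i.
\]
\end{lemma}
\begin{proof}
Find nonnegative vectors $x,v\in\mathbb R^F$, with $x$ supported on the cores, and a fractional assignment $z$ such that
\begin{gather*}
x(K_c)\le1\quad(c\in C),\qquad|x|+|v|\le k',\qquad|C|-|x|+|v|\le4m,\\
\sum_fz_{uf}=1,\qquad0\le z_{uf}\le x_f+v_f,\qquad z_{uf}\ge x_f\quad(c\in C,\ u\in I_c,\ f\in K_c),\\
\sum_{u,f}w_i(u)d(u,f)^pz_{uf}\le1+\eps\quad(i\in[\ell]).
\end{gather*}
We first check feasibility. Call $c$ \emph{simple} if $S$ has exactly one center at distance less than $s_c/2$ from $c$, and that center lies in $K_c$. Since $\eps+\eps^2<1/2-\eps$, this center is the nearest one for every point of $I_c$. The open balls of radius $s_c/2$ are disjoint, at most $m$ of them avoid $S$, and $|S|\le|C|$. So at most $m$ of them contain two or more centers of $S$, and at most $2m$ centers of $C$ are not simple. Let $x$ indicate the centers of $S$ in the cores of simple centers. Let $v$ indicate the rest of $S$, and let $z$ be the nearest-center assignment. Then $|C|-|x|\le2m$ and $|v|\le2m$, and all constraints hold.

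Given a solution of the linear program, define
\[
\Lambda_i(x)=\sum_{c\in C}\sum_{u\in I_c}\sum_{f\in K_c}w_i(u)d(u,f)^px_f .
\]
Consider the polytope of nonnegative vectors $x'$ supported on the cores that satisfy $x'(K_c)=x(K_c)$ for all $c$ and $\Lambda_i(x')\le\Lambda_i(x)$ for all $i$. Let $x'$ be a vertex. The size of its support exceeds the number of cores of positive mass by at most $\ell$. Hence at most $\ell$ cores contain two or more support points, and $\Phi(x')\le\ell+\sum_c(1-x(K_c))$. Put $y_f=\min(1,x'_f+v_f)$. Then $|y|\le k'$ and $\Phi(y)\le\Phi(x')+|v|\le4m+\ell$.

It remains to bound the cost. For each $u$ and $c$, remove the amounts $\min(z_{uf},x_f)$, $f\in K_c$, from the assignment of $u$. Redistribute their total over $K_c$ in proportion to $x'$. The new assignment is bounded by $y$. If $u\in I_c$, this operation replaces $x$ by $x'$ on $K_c$. Over all such pairs $(u,c)$, the cost changes by $\Lambda_i(x')-\Lambda_i(x)\le0$. If $u\notin I_c$, all distances from $u$ to $K_c$ lie in the range $(1\pm\eps)d(u,c)$. By~\eqref{eq:lpassign}, we conclude that $\LP_i(y)\le(1+\eps)\big(\frac{1+\eps}{1-\eps}\big)^p\le(1+4\eps)^p$.
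\end{proof}

Let $M$ be the number of cores missed by $C^*$, and put $\beta=\eps(\eps^2/500)^p$.

\begin{lemma}\label{lem:slack}
If $\beta M\ge8\ell$, then some $S\subseteq C^*$ of size $k-\lfloor\beta M/4\rfloor$ misses at most $2M$ cores and has $\cost_i(S)\le1+\eps$ for all $i$.
\end{lemma}
\begin{proof}
Among the centers whose cores are missed, at least $M/2$ have the same color in Claim~\ref{cl:forest}. Delete them from $C$ to obtain $C_1$. Suppose that the nearest center $c\in C$ of a point $u$ is deleted. Then $\nu(c)$ survives, and $\eps^2s_c<d(c,C^*)\le d_C(u)+d_{C^*}(u)$. Thus $d_{C_1}\le d_C+(d_C+d_{C^*})/\eps^2$ at every point.

Replace each center of $C_1$ by a nearest center of $C^*$ to obtain $C_2\subseteq C^*$. Then $d_{C_2}\le2d_{C_1}+d_{C^*}$, so $\val(C_2)\le500/\eps^2$. The set $J=C^*\setminus C_2$ has at least $M/2-\ell$ elements.

For $o\in J$, let $a_{o,i}$ be the sum of $w_i(u)d_{C_2}(u)^p$ over the points $u$ that $o$ serves in $C^*$. The polytope $\{x\in[0,1]^J:\sum_ox_oa_{o,i}\le\eps\text{ for all }i\}$ contains $\beta\mathbf 1$. A vertex maximizing $|x|$ has at most $\ell$ fractional coordinates. So at least $\beta(M/2-\ell)-\ell\ge\beta M/4$ of its coordinates equal $1$. Delete $\lfloor\beta M/4\rfloor$ of the corresponding centers from $C^*$, and send their points to $C_2$. Each cost grows by at most $\eps$. Each deleted center adds at most one missed core.
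\end{proof}

\subsection{Putting everything together}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute $C$ as above, and guess $M\in\{0,\dots,n\}$. Let $M_0=\ell\beta^{-c_0}$ for a sufficiently large absolute constant $c_0$. Note that $M_0=\ell(1/\eps)^{O(p)}$.

\emph{Case $M\ge M_0$.} By Lemma~\ref{lem:slack}, we may apply Lemma~\ref{lem:integral} with $k'=k-\lfloor\beta M/4\rfloor$ and $m=2M$. Round the resulting vector by Lemma~\ref{lem:round}(b), with $\eta=\beta/64$. The output $S$ has value at most $3(1+\eps)(1+4\eps)$. By the choice of $c_0$,
\[
\E|S|\le k-\frac{\beta M}4+1+\frac{\beta}{64}(8M+\ell)+\ell\beta^{-O(1)}\le k-\frac{\beta M}8+\ell\beta^{-O(1)}\le k .
\]

\emph{Case $M<M_0$.} The set $C^*$ satisfies the hypothesis of Lemma~\ref{lem:integral} with $k'=k$ and $m=M$. Round the resulting vector by Lemma~\ref{lem:round}(a), with $\eta=\eps$. We obtain a solution of value at most $(1+\eps)(1+4\eps)$ with at most $k+\ell(1/\eps)^{O(p)}$ centers. If it has more than $k$ centers, apply Theorem~\ref{thm:closing}(a). This takes time $O^*(2^{\ell(1/\eps)^{O(p)}})$ and adds at most $2+\eps$ to the bound on the value.

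In both cases we obtain at most $k$ centers of value at most $(3+O(\eps))\OPT$. Rescaling $\eps$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pq}]
Let $q<\infty$, and let $C^*$ and $\OPT$ now refer to the $(p,q)$-objective. Guess $V\in[\OPT,(1+\eps)\OPT]$ as in Section~\ref{sec:prelim}, with $n\ell$ in place of $n$. Let $b_i^q$ be the least positive multiple of $\eps V^q/\ell$ that is at least $\|d_{C^*}\|_i^q$. Then $\sum_ib_i^q\le(1+\eps)V^q$, so there are $(1/\eps)^{O(\ell)}$ candidates for $b$. For each candidate, run Theorem~\ref{thm:main} with the weights $w_i/b_i^p$. The correct candidate gives a set $S$ with $\|d_S\|_i\le(3+\eps)b_i$ for all $i$, which is a $(3+O(\eps))$-approximation.
\end{proof}

\section{Lower bounds}\label{sec:lower}
By the sparsification lemma~\cite{IPZ}, randomized ETH gives a constant $\delta_0>0$ such that no randomized algorithm decides 3SAT formulas with at most $N$ variables and clauses in time $O(2^{\delta_0N})$. We use three further results.
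\begin{itemize}
\item \emph{A large-alphabet PCP} (a weak form of~\cite[Theorem 1.8]{GLRSW}). Let $K$ be sufficiently large, and let $N$ be large in terms of $K$. Then 3SAT has a PCP verifier with $O(1)$ queries, $O(\log K)$ random bits, perfect completeness, soundness $1/2$, and alphabet size at most $2^{N/\sqrt K}$. Its running time is polynomial in $N$ and $2^{N/\sqrt K}$.
\item \emph{Parallel repetition}~\cite{Rao}. If a projection game has value at most $1-\gamma$, its $\tau$-fold repetition has value at most $e^{-\Omega(\gamma^2\tau)}$, whatever the alphabet size.
\item \emph{Splitters}~\cite{NSS}. In time $\mathrm{poly}(|\Sigma|,\alpha)$, one can construct $\alpha^{O(1)}\log|\Sigma|$ maps $\Sigma\to[\alpha^2]$ such that every $\alpha$-element subset of $\Sigma$ is mapped injectively by one of them.
\end{itemize}

\begin{lemma}\label{lem:reduction}
Fix an integer $\alpha\ge2$ and a sufficiently large $K$. A 3SAT formula of size $N$ can be transformed, in time $O(2^{O(N\log\alpha/\sqrt K)})$, into an instance of $\ell_p$-Clustering with
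\[
\ell\le K^{O(\log\alpha)}\alpha^{O(\alpha)}N .
\]
If the formula is satisfiable, then $\OPT\le1$. Otherwise $\OPT\ge\alpha^{1/p}$. The constants in the exponents are absolute.
\end{lemma}
\begin{proof}
Form a projection game from the verifier. The left vertices are its random strings, labeled by accepting tuples of answers. Each of them has one edge per query, leading to the queried position. For an unsatisfiable formula, this game has value $1-\Omega(1)$.

Repeat the game $O(\log\alpha)$ times. We obtain a left-regular bipartite multigraph with left side $L$, no isolated vertices, and an edge set $E$ of size $K^{O(\log\alpha)}$. It has left label sets $\Sigma_v$, a right label set $\Sigma$, and projections $\pi_e$. All label sets have size $2^{O(N\log\alpha/\sqrt K)}$. The value is $1$ if the formula is satisfiable, and at most $s=\alpha^{-15}$ otherwise. We may assume that no $\Sigma_v$ is empty and that some $\Sigma_v$ has at least two labels, since otherwise the formula is easy to decide.

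\paragraph{The instance.}
Let $X=F=\{(v,\sigma):v\in L,\ \sigma\in\Sigma_v\}$, with all distances between distinct points equal to $1$. Let $k=|X|-|L|$. A solution leaves $|L|$ points closed, and $\cost_i$ is the total $w_i$-weight of the closed points.

For a right vertex $z$ of degree $\Delta_z$, choose a prime $P\in[\Delta_z,2\Delta_z]$ and identify the edges at $z$ with a subset of $\mathbb Z_P$. Put $J=16\alpha^2$. A \emph{test} at $z$ is a tuple $(e_1,\dots,e_\alpha)$ of edges at $z$ that is a subsequence of $(x+y,x+2y,\dots,x+Jy)$ for some $x,y\in\mathbb Z_P$. There are at most $4|E|^2J^\alpha$ tests at each vertex. We create two kinds of groups.
\begin{itemize}
\item For each $v\in L$, one group gives weight $1$ to all points $(v,\sigma)$ and weight $0$ to the rest.
\item For each test, each splitter map $h$, and each tuple of distinct values $b_1,\dots,b_\alpha\in[\alpha^2]$, one group has weights
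\[
w(v,\sigma)=\big|\{j: e_j\text{ is incident to }v\text{ and }h(\pi_{e_j}(\sigma))=b_j\}\big| .
\]
\end{itemize}
Since $\log|\Sigma|=O(N\log\alpha)$, the number of groups is as claimed.

\paragraph{Completeness.}
Close the points of a labeling that satisfies all edges. Each group of the first kind pays $1$. All edges of a test project to the same label, and the $b_j$ are distinct. So each group of the second kind pays at most $1$.

\paragraph{Soundness.}
Suppose that the game has value at most $s$, and that some solution has $\cost_i<\alpha$ for all $i$. Call $v\in L$ and its edges \emph{active} if some point $(v,\sigma)$ is closed, and fix one such label $\sigma$ for $v$. Because of the groups of the first kind, at least a $1/\alpha$ fraction of $L$ is active. By left-regularity, the same is true of $E$.

Let $a_z$ be the number of active edges at $z$, and let $m_z$ be the largest number of them with a common projected label. Then $\sum_za_z\ge|E|/\alpha$ and $\sum_zm_z\le s|E|$. Hence some $z$ satisfies
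\[
a_z\ge\frac{\Delta_z}{2\alpha}+\frac{m_z}{2\alpha s}.
\]
For this $z$ we have $a_z/P\ge1/(4\alpha)$ and $m_z/P\le2\alpha s$. Also $m_z\ge1$, so $P\ge1/(2\alpha s)\ge J$.

Choose $x,y\in\mathbb Z_P$ uniformly. The $J$ terms $x+jy$ are uniform and pairwise independent. The expected number of terms that are active edges is at least $4\alpha$. By Chebyshev's inequality, fewer than $\alpha$ terms are active with probability at most $4/(9\alpha)<1/2$. The probability that two terms are active and have the same projected label is at most $\binom J2\cdot2\alpha s\le1/4$.

So some test consists of $\alpha$ active edges with distinct projected labels. A splitter map sends these labels to distinct values $b_1,\dots,b_\alpha$. The corresponding group pays at least $\alpha$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that an algorithm has factor less than $\alpha^{1/p}$ and running time $O(2^{\ell/r}(n\ell)^D)$. By Lemma~\ref{lem:reduction}, it decides 3SAT in time $O(2^{\gamma N})$, where
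\[
\gamma=\frac{K^{O(\log\alpha)}\alpha^{O(\alpha)}}{r}+O\Big(\frac{D\log\alpha}{\sqrt K}\Big).
\]
Choose $K$ so that the second term is less than $\delta_0/2$, and then choose $r$ so that the first term is too. This contradicts randomized ETH. When $\alpha$ is large in terms of $D$, we can take $K=\alpha$ and $r=\alpha^{c\alpha}$ for an absolute constant $c$.
\end{proof}

\end{document}
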